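\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Non-KKT Accumulation Points of the ASPEN Penalty Method: Examples and a Sharp Integral Condition on the Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when every regular accumulation point of ASPEN, a quadratic penalty method with additional sampling, is a KKT point. As in its original analysis, we assume Lipschitz gradients, cost functions bounded from below and bounded iterates. These assumptions are not sufficient. We give a $C^\infty$ problem in the plane on which, for any nonincreasing tolerances, all accumulation points are feasible, one satisfies LICQ and none is a KKT point. This disproves the two mini-batch convergence theorems of the original paper, and shows that its full sample theorem does not extend to all regular accumulation points. We then identify the missing hypothesis. Suppose that the constraint violation $q$ satisfies $\|\nabla q\|\ge\omega(q)$, up to a constant, near the feasible set, with $\omega$ increasing. If $\int_0^1 dt/\omega(t)<\infty$, then almost surely every regular accumulation point is a KKT point. This covers analytic and semialgebraic constraints. If the integral diverges and $\omega(t)=O(t^\theta)$ for some $\theta>5/6$, we construct a counterexample satisfying that inequality, for every choice of the parameters and in either sampling scenario. For instance, $\omega(t)=t\log^p(1/t)$ suffices exactly when $p>1$.
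\end{abstract}

\section{Introduction}\label{sec1}

This paper is concerned with quadratic penalty iterations for the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x)\quad\text{subject to}\quad h(x)=0,
\end{equation}
with $f_i:\R^n\to\R$ and $h:\R^n\to\R^m$ of class $C^1$. The constraint violation and the penalty function are
$$q(x)=\tfrac12\|h(x)\|^2,\qquad F(x,\mu)=f(x)+\mu q(x).$$
We call a point \emph{regular} if the Linear Independence Constraint Qualification (LICQ) holds there, i.e., if the Jacobian $\nabla h$ has rank $m$.

The classical theory deals with outer iterates. If $\mu_k\to\infty$ and $\nabla F(x_k,\mu_k)\to0$, then every regular accumulation point is a KKT point, however degenerate the constraints may be elsewhere \cite[Theorem 17.2]{NW}. Methods for large sums often take one gradient step per iteration and change $\mu$ along the way. For them one would like the same guarantee for the entire sequence.

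The ASPEN method of Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v ci\'cevi\'c \cite{aspen} is of this kind. It uses the nonmonotone line search of \cite{LF} and the additional sampling technique (see e.g.\ \cite{ASNTR}). A run either keeps a mini-batch forever (MB scenario) or reaches the full sample (FS scenario), and the guarantees stated for the two cases differ. In the MB scenario, Theorems 3.3 and 3.4 of \cite{aspen} assert that $\nabla F(x_k,\mu_k)\to0$ and that \emph{every} regular accumulation point is a KKT point. In the FS scenario, Theorem 3.5 of \cite{aspen} provides \emph{one} accumulation point, which is a KKT point if it is regular. We ask when the stronger conclusion is available.

The answer depends on the growth of $\|\nabla q\|$ relative to $q$. Conditions of this type appear in several earlier works. The Polyak--\L ojasiewicz inequality $\|\nabla q\|\ge b\sqrt q$ yields complexity bounds for the quadratic penalty method \cite{GG}, and it is the weakest constraint qualification ensuring bounded multipliers in a safeguarded augmented Lagrangian method \cite{AHPS}. Xu, Li and Pong \cite{XLP} prove whole-sequence convergence of a single-loop quadratic penalty method. They assume a constraint qualification and the Kurdyka--\L ojasiewicz (KL) property of the exact penalty function, which involves the objective as well.

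The idea closest to our positive result is due to Andreani, Mart\'inez and Svaiter \cite{AMS}. They use a generalized \L ojasiewicz inequality, which at a feasible point reads $q=o(\|\nabla q\|)$, to show that the products of multipliers and constraints vanish along outer iterates. We bound $\mu q$ in the same way, but we need these quantities to be summable. Our examples show that their condition is too weak when all iterates are counted. An integrability condition also governs convex penalized gradient flows \cite{AC}. To our knowledge, no sharp condition was known for the question considered here.

The contributions are the following. All of them refer to bounded runs under Assumption A\ref{A1}, the standing assumption of \cite{aspen}.
\begin{itemize}
\item[-] We give an explicit $C^\infty$ problem on which ASPEN, from an open set of starting points, accumulates at a feasible regular point that is not a KKT point (Theorem \ref{smooth}). This happens in the FS scenario and, if the tolerances are nonincreasing, in the MB scenario. Hence Theorems 3.3 and 3.4 of \cite{aspen} do not hold as stated.
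\item[-] We prove that, in both scenarios, every regular accumulation point is a.s.\ a KKT point if $\|\nabla q\|\ge b\,\omega(q)$ near the feasible set, with $\omega$ increasing and $\int_0^1dt/\omega(t)<\infty$ (Theorem \ref{positive}). Nothing more is required of $f$, and LICQ may fail at other accumulation points.
\item[-] We show that this condition is sharp. For every increasing $\omega$ with a divergent integral and $\omega(t)=O(t^\theta)$ for some $\theta>5/6$, there is a counterexample with two variables, one $C^1$ constraint and an objective that is linear around the iterates (Theorem \ref{sharp}). Whenever $\log\omega(t)/\log t$ has a limit at $0$, the integral condition is therefore necessary and sufficient (Theorem \ref{main}).
\end{itemize}

\textbf{Paper organization.} Section \ref{sec2} recalls the method. The sufficient condition is proved in Section \ref{sec3}. Section \ref{sec4} contains the two constructions and the resulting characterization. Section \ref{sec5} discusses what remains open.

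\textbf{Notation.} The norm is Euclidean, $\nabla h(x)\in\R^{m\times n}$ is the Jacobian, and $\nabla F$ is the gradient in $x$. We write a.s.\ for almost surely. A feasible $x^*$ is an \emph{approximate KKT} (AKKT) point \cite{AHM} if $\nabla f(z_l)+\nabla h(z_l)^T\lambda_l\to0$ for some $z_l\to x^*$ and $\lambda_l\in\R^m$. At a regular point such multipliers are bounded, so a regular AKKT point is a KKT point.

\section{The algorithm}\label{sec2}

For a nonempty $\mathcal S\subseteq\N=\{1,\dots,N\}$ let
$$F_{\mathcal S}(x,\mu)=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}f_i(x)+\mu q(x).$$
The \emph{parameters} of the method are $\beta,\eta,c\in(0,1)$, $C>0$, $\gamma>1$, $\mu_0>0$, the sample sizes $1\le N_0\le N$, and tolerances $\epsilon_k\ge0$ with $S:=\sum_k\epsilon_k<\infty$. The tolerances are positive in \cite{aspen}. We also allow zeros, in order to include the monotone Armijo rule.

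\medskip
\noindent\textbf{Iteration $k$ of ASPEN \cite{aspen}.}
\begin{enumerate}
\item Take any $\N_k\subseteq\N$ of size $N_k$ and put $g_k=\nabla F_{\N_k}(x_k,\mu_k)$.
\item Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ for which $\bar x_k=x_k-\alpha_kg_k$ satisfies
\begin{equation}\label{armijo}
F_{\N_k}(\bar x_k,\mu_k)\le F_{\N_k}(x_k,\mu_k)-\eta\alpha_k\|g_k\|^2+\epsilon_k.
\end{equation}
\item If $N_k=N$, put $x_{k+1}=\bar x_k$ and $N_{k+1}=N$. Put $\mu_{k+1}=\gamma\mu_k$ if $\|g_k\|<1/\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise.
\item If $N_k<N$, fix $1\le D_k\le N_k$ and draw $\D_k$ uniformly, given the past, among the subsets of $\N$ of size $D_k$. If
\begin{equation}\label{test}
F_{\D_k}(\bar x_k,\mu_k)\le F_{\D_k}(x_k,\mu_k)-c\|\nabla F_{\D_k}(x_k,\mu_k)\|^2+C\epsilon_k,
\end{equation}
put $x_{k+1}=\bar x_k$ and $N_{k+1}=N_k$. If not, put $x_{k+1}=x_k$ and take $N_k<N_{k+1}\le N$. In both cases put $\mu_{k+1}=\gamma\mu_k$ if $\|h(x_k)\|>\epsilon_k$, and $\mu_{k+1}=\mu_k$ otherwise.
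\end{enumerate}
The MB scenario is the event that $N_k<N$ for all $k$, and the FS scenario is its complement. We write $G_k=\nabla F(x_k,\mu_k)$ and $M_j=\mu_0\gamma^j$. Iteration $k$ has \emph{level} $j$ if $\mu_k=M_j$.

\section{Convergence analysis}\label{sec3}

The first assumption is the one made in \cite{aspen}.

\begin{assumption}\label{A1}
Each $f_i$ is bounded from below by a constant $f_{\rm low}$, and the gradients of $f_1,\dots,f_N$ and $q$ are $L$-Lipschitz continuous.
\end{assumption}

A \emph{modulus} is a continuous increasing bijection $\omega$ of $[0,\infty)$. Only its behavior near $0$ will matter. We put
$$I(\omega)=\int_0^1\frac{dt}{\omega(t)}.$$
We say that $h$ \emph{admits} $\omega$ on a set $X$ if there are $b,\bar t>0$ such that
\begin{equation}\label{modulus}
\|\nabla q(x)\|\ge b\,\omega(q(x))\qquad\text{for all }x\in X\text{ with }q(x)\le\bar t.
\end{equation}

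\begin{assumption}\label{A2}
On each bounded set, $h$ admits some modulus $\omega$ with $I(\omega)<\infty$.
\end{assumption}

This is a KL inequality \cite{Kurdyka,BDLM} for $q$ at the value $0$, with the concave desingularizing function $\int_0^t ds/\omega(s)$. If $h$ is analytic or semialgebraic, the \L ojasiewicz inequality \cite[Theorem 3.1]{BDL} gives $\|\nabla q\|\ge b\,q^\theta$ with some $\theta<1$ around each zero of $q$. Assumption A\ref{A2} then follows by compactness.

The first lemma restates Lemmas 3.1 and 3.2 of \cite{aspen} together with the usual step size bound. We include a proof that covers sampling without replacement.

\begin{lemma}\label{descent}
Suppose that Assumption A\ref{A1} holds. Let $C_1=\max\{1,C\}$, and let $\rho_k=c$ in the MB scenario and $\rho_k=\eta\alpha_k$ in the FS scenario. Then $\rho_k\mu_k\ge\bar\rho$ for a constant $\bar\rho>0$, and a.s.\ there is $k_1$ such that
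\begin{equation}\label{desc}
F(x_{k+1},\mu_k)\le F(x_k,\mu_k)-\rho_k\|G_k\|^2+C_1\epsilon_k,\qquad k\ge k_1.
\end{equation}
\end{lemma}

\begin{proof}
The gradient of $F_{\N_k}(\cdot,\mu_k)$ is $(1+\mu_k)L$-Lipschitz, so backtracking gives $\alpha_k\ge\min\{1,2\beta(1-\eta)/((1+\mu_k)L)\}$. Since $\mu_k\ge\mu_0$, the first claim follows. In the FS scenario, \eqref{desc} follows from \eqref{armijo} as soon as $N_k=N$.

Let $E_k$ be the event that $N_k<N$ and some subset of size $D_k$ violates \eqref{test}. This event is determined before $\D_k$ is drawn, and on it the candidate is rejected with conditional probability at least $2^{-N}$. A run has at most $N$ rejections, so $\sum_k\mathbb P(E_k)\le N2^N$, and a.s.\ only finitely many $E_k$ occur. In the MB scenario, for all large $k$, we therefore have $x_{k+1}=\bar x_k$ and \eqref{test} holds for every subset of size $D_k$. Averaging over these subsets and using the convexity of $\|\cdot\|^2$ gives \eqref{desc}.
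\end{proof}

Both sides of \eqref{desc} contain the same penalty parameter. Replacing $\mu_k$ by $\mu_{k+1}$ on the left adds
$$e_k=(\mu_{k+1}-\mu_k)\,q(x_{k+1}).$$
Thus, for $l\ge p\ge k_1$,
\begin{equation}\label{sum}
\sum_{k=p}^{l}\rho_k\|G_k\|^2\le F(x_p,\mu_p)-f_{\rm low}+C_1S+\sum_{k=p}^{l-1}e_k.
\end{equation}
The last sum is missing from the proof of \cite[Theorem 3.3]{aspen}, and it diverges in our examples. The next lemma will connect it to $I(\omega)$.

\begin{lemma}\label{series}
Let $\omega$ be a modulus, $s>0$ and $T_j=\omega^{-1}(s\gamma^{-j})$. The quantities
$$I(\omega),\qquad \sum_{j\ge0}\gamma^j(T_j-T_{j+1}),\qquad\sum_{j\ge0}\gamma^jT_j$$
are all finite or all infinite. If they are finite, then $t/\omega(t)\to0$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
We have $T_j\downarrow0$. The integral of $1/\omega$ over $[T_{j+1},T_j]$ lies between $\gamma^j(T_j-T_{j+1})/s$ and $\gamma$ times this number, which compares the first two quantities. The third equals $\sum_i(T_i-T_{i+1})\sum_{j\le i}\gamma^j$, and the inner sum lies between $\gamma^i$ and $\gamma^{i+1}/(\gamma-1)$. Finally, $t/\omega(t)\le\int_0^t dr/\omega(r)$.
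\end{proof}

\begin{theorem}\label{positive}
Suppose that Assumptions A\ref{A1} and A\ref{A2} hold. Then a.s., if the sequence $\{x_k\}$ generated by ASPEN is bounded, one of the following is true.
\begin{itemize}
\item[(a)] $q(x_k)$ has a positive limit and $\nabla q$ vanishes at every accumulation point.
\item[(b)] $q(x_k)\to0$ and every accumulation point is an AKKT point. In the MB scenario, moreover, $\sum_k\|G_k\|^2<\infty$.
\end{itemize}
In particular, every regular accumulation point is a KKT point of \eqref{problem}.
\end{theorem}

\begin{proof}
Fix a bounded run for which \eqref{desc} holds. In the FS scenario take $k_1$ with $N_{k_1}=N$. Let $X$ be a closed ball containing the iterates, let $K\ge1$ bound $\|\nabla f\|$ on $X$, and let $J=\{k\ge k_1:\mu_{k+1}>\mu_k\}$. Note that $e_k=0$ for $k\ge k_1$ outside $J$.

Assume first that $J$ is finite. Then $\rho_k$ is bounded away from zero, and \eqref{sum} gives $\sum_k\|G_k\|^2<\infty$. In the FS scenario this would force infinitely many increases of $\mu_k$, so we are in the MB scenario. There $\|h(x_k)\|\le\epsilon_k$ for large $k$, and (b) holds with the multipliers $\mu_kh(x_k)$.

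From now on $J$ is infinite, so $\mu_k\to\infty$. Put $V_k=q(x_k)+(f(x_k)-f_{\rm low})/\mu_k\ge0$. By \eqref{desc} and $\mu_{k+1}\ge\mu_k$,
$$V_{k+1}\le V_k-\bar\rho\,\|G_k/\mu_k\|^2+C_1\epsilon_k/\mu_0,\qquad k\ge k_1.$$
Hence $V_k$ converges and $G_k/\mu_k\to0$. As $f$ and $\nabla f$ are bounded on $X$, the sequence $q(x_k)$ converges and $\nabla q(x_k)\to0$. If the limit of $q(x_k)$ is positive, we have (a).

Assume now that $q(x_k)\to0$. We claim that
\begin{equation}\label{finite}
\sum_k\rho_k\|G_k\|^2<\infty.
\end{equation}
Take $\omega$ and $b$ from Assumption A\ref{A2} for the set $X$. For large $k$,
\begin{equation}\label{key}
b\,\mu_k\,\omega(q(x_k))\le\mu_k\|\nabla q(x_k)\|\le K+\|G_k\|.
\end{equation}
Let $H(\mu)=\mu\,\omega^{-1}(2K/(b\mu))$. Lemma \ref{series} gives $\sum_jH(M_j)<\infty$, and \eqref{key} shows that, for large $k$,
\begin{equation}\label{bank}
\|G_k\|\le K\quad\Longrightarrow\quad\mu_kq(x_k)\le H(\mu_k).
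\end{equation}

Consider the MB scenario and a large $k\in J$. Write $t=q(x_{k+1})$, so that $e_k\le\mu_{k+1}t$. We may assume $t>0$. If $\|G_{k+1}\|\le K$, then \eqref{bank} applies. Otherwise \eqref{key}, $K\ge1$ and $t/\omega(t)\to0$ give
$$\mu_{k+1}t\le\frac2b\,\frac{t}{\omega(t)}\,\|G_{k+1}\|\le\frac c2\|G_{k+1}\|^2.$$
In both cases $e_k\le H(\mu_{k+1})+\frac c2\|G_{k+1}\|^2$. Different $k\in J$ have different levels, so the first terms are summable. The second terms are absorbed by the left side of \eqref{sum}, taken with $p$ large. This proves \eqref{finite}. Thus $G_k\to0$ and (b) follows.

Consider the FS scenario and a large $k\in J$. Then $\|x_{k+1}-x_k\|\le\|G_k\|<1/\mu_k\le K$. By \eqref{desc} and \eqref{bank},
$$\frac{e_k}{\gamma-1}=\mu_kq(x_{k+1})\le H(\mu_k)+\frac K{\mu_k}+C_1\epsilon_k.$$
The right side is summable over $J$, so \eqref{finite} holds again.

Suppose that an accumulation point $x^*$ of this FS run is not an AKKT point. Since it is feasible, there are $r,\delta>0$ with $\|\nabla f(x)+\nabla h(x)^T\lambda\|\ge\delta$ for all $\lambda$ whenever $\|x-x^*\|\le2r$. In particular $\|G_k\|\ge\delta$ in this ball, so $x_k$ lies outside it for all large $k\in J$. Take any $p\ge k_1$ with $\|x_p-x^*\|\le r$, and let $l>p$ be the first index with $\|x_l-x^*\|>2r$. Then
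$$\sum_{k=p}^{l-1}\rho_k\|G_k\|^2\ge\eta\delta\sum_{k=p}^{l-1}\|x_{k+1}-x_k\|\ge\eta\delta r.$$
As $p$ can be arbitrarily large, this contradicts \eqref{finite}, and (b) is proved.

Finally, in case (a) each accumulation point has $\nabla h^Th=0$ and $h\ne0$, so none is regular. In case (b) the regular ones are KKT points.
\end{proof}

The proof uses \eqref{modulus} only at iterates with a large index. If \emph{all} accumulation points are regular, then \eqref{modulus} holds at those iterates with $\omega(t)=\sqrt t$, and all accumulation points are KKT points. A counterexample must therefore keep returning to a degenerate part of the feasible set.

\section{Examples}\label{sec4}

In this section $n=2$, $m=1$, $x=(u,y)$ and $f_1=\dots=f_N=f$. Let $\kappa=\max\{\eta,c\}<1$. If
\begin{equation}\label{unit}
F(x_k,\mu_k)-F(x_k-G_k,\mu_k)\ge\kappa\|G_k\|^2,
\end{equation}
then the unit step passes \eqref{armijo} and \eqref{test} for all samples, so $x_{k+1}=x_k-G_k$ and $N_{k+1}=N_k$. Both examples satisfy \eqref{unit} at every iteration. Their iterates are therefore deterministic, and the scenario is MB if $N_0<N$ and FS if $N_0=N$.

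We say that a run \emph{fails} if it is bounded, all its accumulation points are feasible, one of them is regular, and none of them is a KKT point.

\begin{theorem}\label{smooth}
Fix the parameters, with $\{\epsilon_k\}$ nonincreasing if $N_0<N$. There are $f,h\in C^\infty(\R^2)$ such that Assumption A\ref{A1} holds, $h$ admits $\omega(t)=t$ on every bounded set, and ASPEN fails from every $x_0$ in an open disc. In these runs $N_k=N_0$ for all $k$, and $\limsup_k\|G_k\|\ge1$.
\end{theorem}

\begin{proof}
Let $\Gamma=\gamma$ if $N_0=N$, and $\Gamma=\gamma^2$ if $N_0<N$. Put $B=\max\{1,2/\mu_0\}$ and $\delta=B/(\gamma-1)$. For an integer $j_0>3$ chosen below, let $\nu_j=\mu_0\Gamma^{j-j_0+1}/\gamma$ and $A=\delta\Gamma^{j_0}/\nu_{j_0}$. Define
$$U(s)=\Big(s-\frac{\sin2\pi s}{2\pi}\Big)\log\Gamma,\qquad Q(y)=A(2B+y)e^{-U(1/y)}\quad(y>0),$$
$$h(u,y)=\begin{cases}\sqrt{2Q(y)},&y>0,\\0,&y=0,\\e^{1/y}\tanh u,&y<0.\end{cases}$$
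All derivatives of $h$ decay exponentially in $1/|y|$ as $y\to0$, so $h\in C^\infty$. The second derivatives of $q$ are bounded on $\R^2$. Since $U'\ge0$, we have $Q'(y)\ge Q(y)/(2B+y)$. For $y<0$ we have $|\partial_uq|\ge2q/\cosh^2u$. Hence $h$ admits $\omega(t)=t$ on bounded sets. At positive integers $U(j)=j\log\Gamma$ and $U'(j)=0$, which gives
\begin{equation}\label{trap}
\nu_jQ'(1/j)=\delta,\qquad\nu_jQ(1/j)=\delta(2B+1/j).
\end{equation}

Let $P_j=(0,1/j)$ and $R_j=(0,1/j-B)$ for $j\ge j_0$. Since $Q(y)\to\infty$ as $y\to\infty$, we can choose $Y\ge B+2$ with $h>\epsilon_0$ on the closed unit disc $Z$ centered at $(0,Y)$. Let $f$ be a $C^\infty$ function with compact support such that, on three disjoint discs,
$$f(x)=\begin{cases}
-\delta y,&\|x\|\le\frac13,\\[2pt]
2\delta B+B^2-B(y+B)+\int_0^{y+B}\frac{s^2}{1+s}\,ds,&\|x-(0,-B)\|\le\frac13,\\[2pt]
\frac12\|x-P_{j_0}\|^2-\mu_0Q(y)+\Lambda,&x\in Z,
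\end{cases}$$
where $\Lambda$ is a large constant. Assumption A\ref{A1} holds.

If $x_0$ is interior to $Z$, then $G_0=x_0-P_{j_0}$, and \eqref{unit} holds for $\Lambda$ large. Since $\|G_0\|\ge1/\mu_0$ and $h(x_0)>\epsilon_0$, we get $(x_1,\mu_1)=(P_{j_0},\nu_{j_0})$ in both scenarios. We now show that the method passes from $(P_j,\nu_j)$ to $(P_{j+1},\nu_{j+1})$ for every $j\ge j_0$.

At $(P_j,\nu_j)$ the gradient is zero by \eqref{trap}, so the iterate stays at $P_j$ until the penalty parameter is increased. This happens immediately in the FS scenario, and as soon as $\epsilon_k<h(P_j)$ in the MB scenario.

At $(P_j,\gamma\nu_j)$ the gradient is $(0,B)$, and the unit step leads to the feasible point $R_j$. In the FS scenario the penalty parameter is kept, because $B\ge1/\mu_0$. In the MB scenario it is increased once more, because the tolerances are nonincreasing. In both cases it now equals $\nu_{j+1}$.

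At $(R_j,\nu_{j+1})$ the gradient is $\nabla f(R_j)=(0,-B+\frac1{j(j+1)})$, and the unit step leads to $P_{j+1}$. The penalty parameter is kept, because $h(R_j)=0$ and the gradient norm is at least $B/2\ge1/\mu_0$.

It remains to check \eqref{unit} for the last two steps. By \eqref{trap},
$$F(P_j,\gamma\nu_j)=2\delta B+2B^2+B/j,\qquad F(P_{j+1},\nu_{j+1})=2\delta B,$$
while $f(R_j)\to2\delta B+B^2$. These values do not depend on $j_0$. Both decreases tend to $B^2$ and both gradient norms are at most $B$, so \eqref{unit} holds for all $j\ge j_0$ if $j_0$ is large.

The accumulation points are $(0,0)$ and $(0,-B)$, and both are feasible. At the first, $\nabla h=0$ and $\nabla f\ne0$. At the second, $\nabla h=(e^{-1/B},0)$ and $\nabla f=(0,-B)$, so it is regular and is not a KKT point. Finally, $\|G_k\|=B\ge1$ infinitely often.
\end{proof}

For $N_0<N$ this contradicts Theorems 3.3 and 3.4 of \cite{aspen}, also for the parameter values used in the experiments there. For $N_0=N$ it is consistent with \cite[Theorem 3.5]{aspen}, whose proof selects the degenerate point $(0,0)$. However, every third iterate converges to the regular non-KKT point. In this case $\mu$ is increased only at exact stationary points of $F(\cdot,\mu)$. The example thus also applies to the inner iterates of the classical quadratic penalty method with Armijo steepest descent and subproblem tolerance $1/\mu$.

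In Theorem \ref{smooth}, one increase of $\mu$ adds enough to $F$ to pay for a whole cycle. If $t/\omega(t)\to0$, an increase at a stationary point adds only $o(1)$. The next construction stores these small amounts in $f$. The iterates climb along a degenerate feasible line through many levels, and then return through a regular point. We prescribe the trajectory first and interpolate afterwards, a device used for unconstrained methods in \cite{CGT,BP}.

\begin{theorem}\label{sharp}
Let $\omega$ be a modulus with $I(\omega)=\infty$ and $\omega(t)=O(t^\theta)$ as $t\downarrow0$ for some $\theta>5/6$. Fix any parameters. There are $f\in C^\infty(\R^2)$, $h\in C^1(\R^2)$ and $x_0$ such that Assumption A\ref{A1} holds, $h$ admits $\omega$ on every bounded set, and ASPEN fails from $x_0$ with $N_k=N_0$ for all $k$. The function $f$ is linear on a rectangle containing the iterates.
\end{theorem}

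\begin{proof}
Let $v=(3,-1)$. Take a $C^\infty$ function $f$ with compact support that equals $v^Tx=3u-y$ on a neighborhood of $[0,5]\times[-1,1]$.

\medskip
\emph{Step 1: the scales.} Let $T_j=\omega^{-1}(1/M_j)$. For $0<\sigma\le1/20$ and $j\ge0$ put
$$d_j=\sigma\gamma^{-j/5},\qquad\delta_j=\sigma^2\gamma^{-j},\qquad a_{j+1}=d_{j+1}+\min\Big\{\sigma,\frac{M_{j+1}(T_j-T_{j+1})}{40}\Big\},$$
$$\tau_j=10\sum_{i>j}\frac{a_i}{M_i},\qquad W_j=1+\frac S{\sqrt{2\tau_{j+1}}}.$$
Then $\delta_j\le d_j$, and $d_j\le a_j\le2\sigma$ for $j\ge1$. Lemma \ref{series} gives
\begin{equation}\label{diverge}
\sum_ja_j=\infty,
\end{equation}
since truncating the terms of a divergent nonnegative series at $\sigma$ leaves it divergent. We also have
\begin{equation}\label{tau}
\frac{10\sigma}{\mu_0}\gamma^{-6(j+1)/5}\le\tau_j\le\frac{20\sigma}{(\gamma-1)M_j}.
\end{equation}
The lower bound gives $W_j\delta_j\le K_0\sigma^{3/2}\gamma^{-2j/5}$, where $K_0$ depends only on $\gamma,\mu_0,S$. We can therefore fix $\sigma$ so small that, for all $j\ge0$,
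\begin{equation}\label{small}
\delta_j<\frac1{M_j},\qquad W_j\delta_j\le\frac{d_{j+1}}\gamma,\qquad\gamma M_j\tau_j\le10(1-\kappa),\qquad2\sum_{i\ge0}d_i<1.
\end{equation}
From now on, the constants in $O(\cdot)$ may depend on $\sigma$, $\omega$ and the parameters.

By definition, $\tau_j\le T_j/4+O(\gamma^{-6j/5})$. The assumption $\omega(t)=O(t^\theta)$ gives $\gamma^{-j/\theta}=O(T_j)$, and $1/\theta<6/5$. Hence
\begin{equation}\label{tauT}
2\tau_j\le T_j\qquad\text{for all large }j.
\end{equation}

\medskip
\emph{Step 2: the trajectory.} We define points $x_k=(u_k,y_k)$, numbers $t_k$ that will be the values $q(x_k)$, and penalty parameters $\mu_k$. The latter are updated at every index by the rule of ASPEN for the given $N_0$, with $\|x_k-x_{k+1}\|$ in place of $\|g_k\|$ and $\sqrt{2t_k}$ in place of $\|h(x_k)\|$.

Start from $x_0=(0,y_0)$, $t_0=\tau_0$ and a marker $\ell=0$. The number $y_0$ is chosen below and affects none of the decisions. At an index $k$ of level $j$, apply one of three rules.
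\begin{itemize}
\item[-] \emph{Wait}, if $j=\ell$. Put $x_{k+1}=(u_k,y_k-\delta_j)$ and $t_{k+1}=t_k-5\delta_j/M_j$.
\item[-] \emph{Climb}, if $j>\ell$ and $u_k<4.4$. Put $x_{k+1}=(u_k+a_j,y_k-d_j)$ and $t_{k+1}=\tau_j$, and reset $\ell=j$.
\item[-] \emph{Return}, if $j>\ell$ and $u_k\ge4.4$. Put
$$x_{k+1}=(3,y_k-d_j-1),\quad t_{k+1}=0,\qquad x_{k+2}=(0,y_k-d_j),\quad t_{k+2}=\tau_j,$$
reset $\ell=j$, and continue from the index $k+2$.
\end{itemize}
The indices at which a rule is applied are called \emph{nodes}. We always have $0\le u_k\le4.5$, because $a_j\le0.1$.

We claim that there are at most $W_j$ waits at level $j$. They are consecutive and begin with the value $\tau_j$. By \eqref{small}, the first $\lfloor W_j\rfloor$ of them lower it by at most
$$\frac{5W_j\delta_j}{M_j}\le\frac{5a_{j+1}}{M_{j+1}}=\frac{\tau_j-\tau_{j+1}}2.$$
If $N_0=N$, the first wait raises the level, since $\delta_j<1/M_j$. If $N_0<N$, any of these waits that does not raise the level has $\epsilon_k\ge\sqrt{2\tau_{j+1}}$, and there are at most $W_j-1<\lfloor W_j\rfloor$ such indices. This proves the claim.

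Thus the construction is well defined and the levels tend to infinity. At each node, before the rule is applied,
\begin{equation}\label{invariant}
\ell\le j\le\ell+2,\qquad\frac{\tau_\ell+\tau_{\ell+1}}2\le t_k\le\tau_\ell.
\end{equation}
At a climb or a return we have $\ell\le j-1$, so
\begin{equation}\label{drop}
t_k-\tau_j\ge\frac{\tau_{j-1}-\tau_j}2=\frac{5a_j}{M_j}.
\end{equation}

There are infinitely many returns. Otherwise every sufficiently high level would begin with a climb, and \eqref{diverge} would give $u_k\to\infty$.

From one node to the next, $y$ decreases by $\delta_j$ or $d_j$. The sum of all these decrements is at most $\sum_j(d_j+W_j\delta_j)<1$, and we let $y_0$ be this sum. Then $y_k\downarrow0$ along the nodes. The middle points of the returns lie in $\{y<0\}$ and converge to $(3,-1)$.

\medskip
\emph{Step 3: the decrease.} We check that, for every $k$,
\begin{equation}\label{dec}
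v^T(x_k-x_{k+1})+\mu_k(t_k-t_{k+1})\ge\kappa\|x_k-x_{k+1}\|^2.
\end{equation}
For a wait, the left side is $4\delta_j\ge\delta_j^2$. For a climb, \eqref{drop} shows that it is at least $-3a_j-d_j+5a_j\ge a_j\ge a_j^2+d_j^2$. In the first step of a return, $x_k-x_{k+1}=(s,1+d_j)$ with $s\in[1.4,1.5]$ and $t_k\ge t_{k+1}$. Here \eqref{dec} follows from
$$3s-s^2\ge2.24>(1+d_j)+(1+d_j)^2.$$
In the second step the difference of the points is $v$. The left side is at least $10-\gamma M_j\tau_j\ge10\kappa=\kappa\|v\|^2$, by \eqref{small}.

\medskip
\emph{Step 4: interpolation.} At a node $k$ of level $j$, we want $\nabla q(x_k)$ to equal
$$(\xi_k,w_k):=\frac{x_k-x_{k+1}-v}{M_j}.$$
For the three rules the numerator is $(-3,1+\delta_j)$, $(-3-a_j,1+d_j)$ and $(u_k-6,2+d_j)$, respectively. So $|\xi_k|\le4/M_j$ and $1/M_j\le w_k\le3/M_j$. Put
$$\phi_k(u)=t_k+\frac{\xi_k\delta_j}4\sin\frac{4(u-u_k)}{\delta_j}.$$
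Since $M_j\delta_j=\mu_0\sigma^2$, we have
\begin{equation}\label{phi}
|\phi_k-t_k|\le\frac{\delta_j}{M_j},\qquad|\phi_k'|\le\frac4{M_j},\qquad|\phi_k''|\le\frac{16}{\mu_0\sigma^2}.
\end{equation}

Let $k'$ be the next node. Its level is between $j$ and $j+2$. Put
$$\Delta=y_k-y_{k'}\ge\delta_j,\qquad\zeta=\frac{t_k-t_{k'}}\Delta,\qquad z(u)=\frac{\phi_k(u)-\phi_{k'}(u)}\Delta.$$
For a wait, $\Delta=\delta_j$ and $\zeta=5/M_j$. For the other rules, $\Delta=d_j$ and $5/M_j\le\zeta\le\tau_\ell/d_j$ by \eqref{drop} and \eqref{invariant}. Using \eqref{tau}, in all cases
\begin{equation}\label{zeta}
\zeta\ge5/M_j,\qquad\zeta=O(\gamma^{-4j/5}),\qquad\zeta/\Delta=O(1).
\end{equation}
By \eqref{phi}, $|z(u)-\zeta|\le2/M_j$. Therefore
\begin{equation}\label{z}
\frac{w_k+w_{k'}}2\le\frac3{M_j}\le z(u)\le2\zeta.
\end{equation}

On the strip $y=y_{k'}+s\Delta$, $0\le s\le1$, define $q$ by cubic Hermite interpolation in $y$:
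$$q(u,y)=\phi_{k'}(u)+(3s^2-2s^3)\big(\phi_k(u)-\phi_{k'}(u)\big)+\Delta s(1-s)\big((1-s)w_{k'}-sw_k\big).$$
For $y\ge y_0$ let $q(u,y)=\phi_0(u)+w_0(y-y_0)$. On the line $y=y_k$, both adjacent pieces have value $\phi_k(u)$ and gradient $(\phi_k'(u),w_k)$. Hence $q$ is $C^1$ on $\{y>0\}$, with $q(x_k)=t_k$ and $\nabla q(x_k)=(\xi_k,w_k)$ at every node. On the strip, \eqref{z} gives
\begin{equation}\label{qy}
\partial_yq=(1-s)w_{k'}+sw_k+6s(1-s)\Big(z(u)-\frac{w_k+w_{k'}}2\Big)\ge\frac1{\gamma^2M_j}.
\end{equation}
From \eqref{phi}--\eqref{qy} we also obtain $|\partial_uq|\le\zeta$, $\partial_yq\le4\zeta$ and
$$|\partial_{uu}q|\le\frac{16}{\mu_0\sigma^2},\qquad|\partial_{uy}q|\le\frac{12}{\mu_0\sigma^2},\qquad|\partial_{yy}q|\le\frac{13\zeta}\Delta=O(1).$$
So $\nabla q$ is Lipschitz continuous on $\{y>0\}$.

By \eqref{invariant} and \eqref{tau}, $t_k\ge\tau_{j+1}$ is at least a constant times $\gamma^{-6j/5}$, whereas $\delta_j/M_j=O(\gamma^{-2j})$. Hence $t_k/2\le\phi_k\le2t_k$ for large $j$. Since $q$ increases in $y$, \eqref{invariant} and \eqref{tauT} show that on the strip, for large $j$,
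\begin{equation}\label{values}
\tfrac12\tau_{j+3}\le q\le2\tau_{j-2}\le T_{j-2}.
\end{equation}
In particular $q\to0$ uniformly as $y\downarrow0$, and by monotonicity $q>0$ on $\{y>0\}$. Moreover, \eqref{zeta}, \eqref{values} and \eqref{tau} give $\|\nabla q\|/\sqrt q=O(\gamma^{-j/5})$.

\medskip
\emph{Step 5: the constraint.} Define
$$h(u,y)=\begin{cases}\sqrt{2q(u,y)},&y>0,\\\tanh(u-3)\tanh^2y,&y\le0,\end{cases}$$
and extend $q$ to $\R^2$ as $h^2/2$. Both $h$ and $\nabla h$ tend to zero uniformly as $y\to0$ from either side. So $h\in C^1(\R^2)$, with $\nabla h=0$ on $\{y=0\}$. The gradient $\nabla q$ is continuous, and it is Lipschitz on each open half-plane. Thus Assumption A\ref{A1} holds.

We verify \eqref{modulus}. On the strips of large level, \eqref{values} and \eqref{qy} give
$$\omega(q)\le\omega(T_{j-2})=\gamma^2/M_j\le\gamma^4\|\nabla q\|.$$
On the rest of $\{y>0\}$, $q$ is bounded away from zero. For $y<0$ write $2q=A^2B^4$ with $A=|\tanh(u-3)|$ and $B=|\tanh y|$. On a bounded set there is $b>0$ such that, wherever $q>0$,
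$$\|\nabla q\|\ge b\max\{AB^4,A^2B^3\}=\frac{2bq}{\min\{A,B\}}\ge b\,(2q)^{5/6}.$$
Since $\omega(t)=O(t^{5/6})$, $h$ admits $\omega$ on every bounded set.

Finally, $q(x_k)=t_k$ and $\nabla F(x_k,\mu_k)=x_k-x_{k+1}$ for all $k$. At the nodes this holds by Step 4. At the middle point of a return it holds because $h=0$ and $\nabla f=v$ there. So \eqref{dec} is exactly \eqref{unit}, and by induction ASPEN generates the sequence $(x_k,\mu_k)$ of Step 2, which lies in $[0,5]\times[-1,1]$.

One accumulation point is $(3,-1)$. It is feasible and $\nabla h=(\tanh^21,0)$ there, so it is regular. It is not a KKT point, since $v$ is not a multiple of this vector. All other accumulation points lie on $\{y=0\}$, where $h=0$, $\nabla h=0$ and $\nabla f=v\ne0$. Hence the run fails.
\end{proof}

Putting Theorems \ref{positive} and \ref{sharp} together gives the main result.

\begin{theorem}\label{main}
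Fix any parameters, and let $\omega$ be a modulus such that $\log\omega(t)/\log t$ has a limit in $[0,\infty]$ as $t\downarrow0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every problem \eqref{problem} that satisfies Assumption A\ref{A1} and whose constraint admits $\omega$ on every bounded set, and for every $x_0$, the following holds a.s.: if the ASPEN iterates are bounded, then each regular accumulation point is a KKT point.
\item[(ii)] $\int_0^1dt/\omega(t)<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{positive} shows that (ii) implies (i). Suppose that (ii) is false. If the limit were less than $1$, we would have $\omega(t)\ge t^\theta$ near $0$ for some $\theta<1$, and the integral would converge. So the limit is at least $1$, and $\omega(t)=O(t^{9/10})$. Theorem \ref{sharp} then shows that (i) is false.
\end{proof}

For $\omega(t)=t^\theta$, statement (i) holds exactly when $\theta<1$. For $\omega(t)=t\log^p(1/t)$ near $0$, it holds exactly when $p>1$. The counterexample for $p=1$ satisfies $q=o(\|\nabla q\|)$ at every feasible point, so the inequality of \cite{AMS} at these points cannot replace Assumption A\ref{A2}.

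\section{Conclusions}\label{sec5}

For ASPEN, LICQ at an accumulation point does not imply stationarity there. Increases of the penalty parameter near degenerate feasible points can drive the iterates through a regular non-KKT point infinitely often. Under Assumption A\ref{A1} and for bounded runs, a KL inequality for the constraint violation alone rules this out. Within the class of moduli in Theorem \ref{main}, the integrability requirement cannot be relaxed, and the threshold is the same for both sampling scenarios and all parameter values.

Two questions remain. Theorem \ref{sharp} works at the smoothness of Assumption A\ref{A1}, while our $C^\infty$ example has the modulus $\omega(t)=t$. We have not determined whether $C^\infty$ constraints have the same threshold on the logarithmic scale. Also, both examples use exact trajectories, and we make no claim about their stability under perturbations of the data or rounding errors.

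\end{document}
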